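\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}

\begin{document}

\title{Bits Sent Versus Samples Read in Distributed Detection of a Delayed Gaussian Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors observe white Gaussian signals that are either independent or correlated at one of $D$ unknown delays, with a known signal-to-noise ratio $S$. One sensor compresses an arbitrarily long record into $k$ bits. The other may read only $q$ of its own samples, chosen adaptively. For decoders that read forward in time, we show that the optimal misdetection probability is $2^{-(1+o(1))Skq/D}$ when $S$ is bounded, $1\ll q\ll D$, $k$ is large enough and the false-alarm level vanishes slowly. An extremum-based scheme attains it. As $S\to0$, reading in any other order does no better. For forward decoders with a fixed number of quantizer levels, shared randomness and $\ln D\lesssim q\le D$, we also find the message length needed for constant error at every $S$: it is $1+D/(q\min\{S,\sqrt S,q\})$, up to a factor polylogarithmic in $D$. The converses rest on a nonasymptotic information inequality for adaptive sampling in noise.
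\end{abstract}

\section{Introduction}
A battery-powered sensor pays for the bits it transmits and for the samples it acquires and processes. When two sensors look for a common source, an unknown propagation delay ties these costs together. A short message can describe only a few features of one signal, and the other sensor does not know where in its own signal to look for them.

Extremum encoding addresses the first cost. The encoder sends the index of its largest sample, an idea introduced for correlation estimation in~\cite{HS} and applied to time-delay estimation in~\cite{WKW}. Weiss and Lancho~\cite{WL} posed the corresponding Neyman--Pearson problem, with a decoder that selects a batch of its samples, and computed the false-alarm (FA) and misdetection (MD) probabilities of a maximum-index detector. That detector reads one sample for each of the $D$ possible delays. Neither \cite{WL} nor its continuous-time sequel~\cite{W} gives a converse. Sharp converses are available for a known delay~\cite{HLPS,ST}, but in that case a single sample suffices at the decoder.

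We therefore ask: \emph{How reliably can $k$ bits reveal a common source to a decoder that reads only $q\ll D$ samples?} The difficulty is that each sample may determine where the decoder looks next. Without noise, this is very effective. Pollard's kangaroo walks~\cite{Pollard} synchronize two shifted strings with about $\sqrt D$ reads and a very short message; see also~\cite{LPHS}. In the analogous problem of generic discrete logarithms with preprocessing, the tradeoff is $kq^2\approx D$ with adaptive reads~\cite{CK} and $kq\approx D$ without them~\cite{DKM}.

We show that any fixed amount of noise reduces this advantage to a constant factor. Let $S$ be the signal-to-noise ratio (SNR). For bounded $S$ and decoders that read forward in time, we find the optimal MD exponent, $Skq/D$, including its constant, under the growth conditions of Theorem~\ref{thm:exact}. For forward decoders of fixed resolution, we determine how the advantage returns as the noise vanishes: up to logarithms, it grows as $\sqrt S$ until it reaches its noiseless value $q$.

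\section{Problem Formulation}
Let $\{x[n]\}_{n\in\mathbb Z}$ and $\{z[n]\}_{n\in\mathbb Z}$ be independent sequences of independent, identically distributed (iid) standard normal variables. The encoder (Sensor~1) observes $x$, and the decoder (Sensor~2) has access to $y$, where
\begin{align}
\cH_0:&\quad y[n]=z[n],\label{eq:H0}\\
\cH_1:&\quad y[n]=\rho\,x[n-d]+\bar\rho\,z[n].\label{eq:H1}
\end{align}
Here $0<\rho<1$, $\bar\rho\triangleq\sqrt{1-\rho^2}$, and $d\in\cD\triangleq\{0,\dots,D-1\}$ is unknown. As in~\cite{WKW}, the SNR is
\begin{equation}
S\triangleq\rho^2/(1-\rho^2).
\end{equation}
Up to a shift of the time origin, this pair of hypotheses is contained in the unknown-variance model of~\cite{WL}, so our converses apply there. For achievability we take $\rho$ and the variances to be known.

The encoder maps $\{x[n]\}_{n=0}^{N-1}$, for a finite $N$ of its choice, to a message $M\in\{0,1\}^k$. The decoder then reads at most $q$ distinct samples of $y$ and decides. Each position may depend on $M$ and on all values read so far. We call the list of positions and values the \emph{transcript} $R$. The sensors may share randomness that is independent of the signals.

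A general decoder has \emph{random access}. We also consider three restrictions.
\begin{itemize}
\item A \emph{one-pass} decoder reads at increasing positions. This includes every receiver that sleeps between samples of a live signal.
\item An \emph{$L$-level} decoder sees each sample only through a quantizer with at most $L$ cells. The quantizer may depend on $M$ and on the transcript so far.
\item A \emph{nonadaptive} decoder chooses all its positions before reading.
\end{itemize}

Let $\PFA$ be the FA probability and $\PMD$ the largest MD probability over $d\in\cD$. For a given class of decoders, $\PMD^*$ is the infimum of $\PMD$ subject to $\PFA\le\alpha$, and $k^*$ is the least $k\ge1$ that allows $\PFA,\PMD\le1/4$. All our converses also hold for the MD probability averaged over $d$.

We write $\gamma$ for standard Gaussian measure, $Q$ for its tail function, $\KL$ for relative entropy in nats, and $h_2$ for binary entropy in bits.

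\section{Main Results}
We first describe two schemes. We then state the optimal tradeoff, prove the converses, and analyze the schemes.

\subsection{Proposed Compression and Detection Schemes}

The first scheme reports the location of a run of large samples, which a decoder can find by probing sparsely. The probing resembles the sampling rules for asynchronous communication in~\cite{CT}.

\paragraph*{Scheme A}
Fix a spacing $W$, a test length $n_0\le W$, a drift $b>0$ and a threshold $\tau>0$. Let $r\triangleq W+n_0$.
\begin{enumerate}
\item \textbf{Encoder:} Send
\begin{equation}\label{eq:enc}
j\triangleq\arg\max_{0\le i<2^k}\ \min_{0\le n<r}x[ir+n].
\end{equation}
\item \textbf{Decoder:} For $t=0,\dots,\lceil D/W\rceil$, run the following test. Read up to $n_0$ consecutive samples from position $jr+tW$, adding up the values $b-y[\cdot]$. Abandon the test once the sum reaches $\tau$.
\item \textbf{Decision rule:} Declare $\cH_0$ if all tests are abandoned within a total of $q$ reads, and $\cH_1$ otherwise.
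\end{enumerate}
With $r=1$, \eqref{eq:enc} would be the encoder of~\cite{WL}. Under $\cH_1$, the test with $t=\lceil d/W\rceil$ lies inside the delayed run. We call it the \emph{aligned} test.

The second scheme, for high SNR, adapts the walks of~\cite{Pollard}. The signal itself leads the decoder to one of a few places that the encoder has described.

\paragraph*{Scheme B}
Fix positive integers $\ell,W,K,\Lambda$ with $KW\le D$. The \emph{word} of a signal at $n$ is the string of signs of its samples $n,\dots,n+\ell-1$. The sensors share a uniformly random map $\chi$ from words to $\{1,\dots,W\}$. A \emph{walk} jumps from $n$ to $n+\chi(\text{word at }n)$.
\begin{enumerate}
\item \textbf{Encoder:} From each $n\in[0,W)$, follow the walk on $x$ to its \emph{exit}, the first position that is at least $(K+1)W$. Send the words at the distinct exits, truncating the list or repeating entries so that it has $\Lambda$ words. Thus $k=\Lambda\ell$.
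\item \textbf{Decoder:} Follow the walk on $y$ from position $0$, reading the word at every visited position below $4D$. Where words overlap, only the new samples are read.
\item \textbf{Decision rule:} Declare $\cH_1$ if one of these words is in the list or if more than $q$ reads would be needed, and $\cH_0$ otherwise.
\end{enumerate}
Both decoders are one-pass. Scheme~A needs an exponentially long record, as does~\cite{WL}, and its decoder needs the message before it reads. Scheme~B uses only signs and a record of length $O(D+\ell)$, and its read positions do not depend on the message.

\subsection{The Optimal Tradeoff and Its Relation to Earlier Bounds}

\begin{theorem}[Nonasymptotic converse]\label{thm:conv}
Let $P_0$ be the law of $(M,R)$ under $\cH_0$, and $P_{1,d}$ its law under $\cH_1$ with delay $d$. Every scheme satisfies
\begin{equation}\label{eq:main}
\frac1D\sum_{d\in\cD}\KL(P_0\|P_{1,d})\le G\,\frac{kq}{D}\ln2,
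\end{equation}
where $G=S$ for one-pass decoders and $G=\frac{1+\rho}{1-\rho}S$ for random-access decoders. Moreover,
\begin{equation}\label{eq:roc}
(1-\PFA)\log_2\frac1{\PMD}\le G\,\frac{kq}{D}+h_2(\PFA).
\end{equation}
\end{theorem}

For a known delay, the optimal MD exponent is $Sk$~\cite{ST}. Theorem~\ref{thm:conv} multiplies it by $q/D$, and the next result shows that this factor is exact.

\begin{theorem}[Optimal MD probability]\label{thm:exact}
Consider a sequence of parameters along which $S$ is bounded, $Skq/D$ is bounded away from zero, and
\begin{equation}\label{eq:regime}
\begin{gathered}
q/D\to0,\qquad kq/D\to\infty,\qquad Sk/\ln q\to\infty,\\
\alpha\to0,\qquad \alpha q\to\infty .
\end{gathered}
\end{equation}
Then, for one-pass decoders,
\begin{equation}\label{eq:exact}
\PMD^*=2^{-(1+o(1))\,Skq/D},
\end{equation}
and Scheme~A attains this value. If also $S\to0$, then \eqref{eq:exact} holds for random-access decoders as well.
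\end{theorem}

The exponent need not diverge. If $S\to0$ and $Skq/D$ tends to a positive constant, \eqref{eq:exact} gives the limit of $\PMD^*$ itself.

\begin{corollary}\label{cor}
If $S$ is bounded, $q\to\infty$ and $q\ln q=o(D)$, then $k^*=\Theta\big(D/(Sq)\big)$ for both one-pass and random-access decoders.
\end{corollary}

\begin{theorem}[Message length at every SNR]\label{thm:all}
There are absolute constants $c,C>0$ such that the following holds. Let $D\ge2$, $C\ln D\le q\le D$, $L\ge2$ and
\begin{equation}
g\triangleq\min\{S,\sqrt S,q\}.
\end{equation}
For one-pass $L$-level decoders,
\begin{equation}\label{eq:all}
\frac cL\cdot\frac{D}{qg}\le k^*\le C\Big(1+\frac{D}{qg}\Big)\ln^4D .
\end{equation}
Without quantization, $k^*\ge cD/(q\min\{S,q\})$ for one-pass decoders, and $k^*\ge cD/q$ for nonadaptive decoders.
\end{theorem}

Thus, for fixed $L$ and up to logarithms, the required product $kq$ is $D/S$ for $S\le1$, $D/\sqrt S$ for $1\le S\le q^2$, and $D/q$ for $S\ge q^2$. The last statement of the theorem shows that the savings above $S=1$ require adaptivity.

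The converses use the delay in only one way: on pure noise and for a uniform $d$, the decoder visits the position corresponding to a given $x[i]$ with probability at most $q/D$. In the analysis of Boolean functions, such an algorithm is said to have small \emph{revealment}. Schramm and Steif~\cite{SS} proved that small revealment forces noise sensitivity. Their bound is in $L^2$, where conditioning on a $k$-bit message can cost a factor exponential in $k$. Large-deviation bounds for such algorithms are known without noise~\cite{BIL}, but they deteriorate with the number of reads. Inequality~\eqref{eq:main} is an entropic counterpart of~\cite{SS}. It is linear in $k$ and depends on $q$ only through the revealment.

\subsection{Nonasymptotic Converse Analysis}

We use three standard facts. The first is the variational formula
\begin{equation}\label{eq:dv}
\KL(P\|P')=\sup_{f\ \mathrm{bounded}}\big\{\E_Pf-\ln\E_{P'}e^f\big\}.
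\end{equation}
The second is Talagrand's inequality~\cite{Tal}: any law $\nu$ can be coupled with $\gamma$ at mean squared distance at most $2\KL(\nu\|\gamma)$. In particular, the squared norm of the mean of $\nu$ is at most $2\KL(\nu\|\gamma)$. The third is the logarithmic Sobolev inequality~\cite{Gross}: if $\nu$ has a smooth positive density $u$ with respect to $\gamma$, then $\KL(\nu\|\gamma)\le\frac12\E_\nu|\nabla\ln u|^2$.

Define $U_\rho w(x)\triangleq\E\,w(\rho x+\bar\rho Z)$, where $Z\sim\gamma$. The following lemma reduces adaptive sampling to an inequality for one sample. It replaces the values read by pure noise, \emph{starting with the earliest}. At each step the position being read has therefore been chosen from noise alone, and cannot have been steered toward the informative samples. This order of replacement is taken from~\cite{OSSS}. We apply it to a nonlinear function of the conditional mean given the signal, which lets the channel noise absorb the cost of each step.

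\begin{lemma}\label{lem:rep}
Fix a deterministic reading rule with at most $q$ reads, and a function $F$ of its transcript with values in a compact interval $I$. For an iid standard normal input, let $\E_0$ denote expectation and $p_i$ the probability of reading position $i$. Let $\xi$ be a random sequence independent of $z$, and let $V(\xi)$ be the conditional mean of $F$ given $\xi$ when the input is $\rho\xi+\bar\rho z$.

Suppose that $\Psi:I\to\mathbb R$ is continuous, $G>0$, $s\ge0$, and
\begin{equation}\label{eq:one}
\int\Psi(U_\rho w)\,d\nu\le\int\Psi(w)\,d\gamma+G\,\KL(\nu\|\gamma)+s
\end{equation}
for every law $\nu$ on $\mathbb R$ and every measurable $w:\mathbb R\to I$. For an $L$-level rule, \eqref{eq:one} is needed only for $w$ with at most $L$ values. Then
\begin{equation}\label{eq:rep}
\E\Psi(V(\xi))\le\E_0\Psi(F)+G\sum_ip_i\kappa_i+qs .
\end{equation}
Here $\kappa_i\triangleq\E\,\KL(\nu_i\|\gamma)$, and $\nu_i$ is the conditional law of $\xi[i]$ given $\{\xi[n]\}_{n\ne i}$. For a one-pass rule, $\nu_i$ may instead be its conditional law given $\{\xi[n]\}_{n>i}$.
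\end{lemma}

\begin{IEEEproof}
For a partial transcript $h$, let $V_h(\xi)$ be the conditional mean of $F$ when the rule is started at $h$ and continued on $\rho\xi+\bar\rho z$. If the rule stops at $h$, then $V_h=F(h)$. Otherwise let $i$ be the next position, and let $hy$ be the transcript after the value $y$ is read there.

Position $i$ is never read again, so $w(y)\triangleq V_{hy}(\xi)$ depends on $\xi$ only through $\{\xi[n]\}_{n\ne i}$. For a one-pass rule it depends only on $\{\xi[n]\}_{n>i}$, and for an $L$-level rule it takes at most $L$ values. Moreover, $V_h(\xi)=U_\rho w(\xi[i])$. Condition on the coordinates that define $\nu_i$, apply \eqref{eq:one}, and average:
\begin{equation}
\E\Psi(V_h)\le\int\E\Psi(V_{hy})\,\gamma(dy)+G\kappa_i+s .
\end{equation}
Iterate this at most $q$ times from the empty transcript. Each new value is integrated against $\gamma$, so the transcripts that arise have the law produced by an iid standard normal input. Hence $G\kappa_i+s$ is collected with total weight $p_i$, and the terminal terms add up to $\E_0\Psi(F)$. Finally, $\sum_ip_i\le q$.
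\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Condition on all randomness other than the signals, so that the scheme is deterministic; the bounds are averaged over it at the end. Fix a message $m$ of positive probability. Let $A\subset\mathbb R^N$ be the set of records that produce it, and let $\lambda_m\triangleq\ln(1/\gamma(A))$. The law of $M$ is the same under both hypotheses, and $\E\lambda_M\le k\ln2$.

Let $p_n$ be the probability that the decoder reads $y[n]$ under $\cH_0$, given $M=m$. At delay $d$, the sample $x[i]$ affects position $i+d$. Since $\sum_np_n\le q$, any nonnegative numbers $\kappa_i$ satisfy
\begin{equation}\label{eq:avg}
\frac1D\sum_{d\in\cD}\sum_ip_{i+d}\,\kappa_i\le\frac qD\sum_i\kappa_i .
\end{equation}

\emph{One sample.} We claim that \eqref{eq:one} holds on any compact $I\subset(0,\infty)$ with $\Psi=-\ln$, $G=S$ and $s=0$. This is a form of reverse hypercontractivity~\cite{Borell}. The relative entropy between $\mathcal N(\rho x,\bar\rho^2)$ and $\mathcal N(\rho x',\bar\rho^2)$ is $S(x-x')^2/2$, so \eqref{eq:dv} gives
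\begin{equation}
-\ln U_\rho w(x')\le-U_\rho(\ln w)(x)+\tfrac S2(x-x')^2 .
\end{equation}
Averaging over Talagrand's coupling of $x\sim\gamma$ and $x'\sim\nu$ proves the claim.

\emph{One-pass decoders.} Let $\xi$ have the law of $x$ given $M=m$. Apply Lemma~\ref{lem:rep} to the decoder with its positions shifted by $d$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:log}
\E_0\ln F-\ln\E_{1,d}F\le S\sum_ip_{i+d}\,\kappa_i ,
\end{equation}
where both expectations are conditional on $M=m$. By \eqref{eq:dv}, the supremum of the left side over $F$ is the relative entropy between the two conditional laws of $R$. We have $\kappa_i=0$ outside the record, and the chain rule gives $\sum_i\kappa_i=\lambda_m$. Now use \eqref{eq:avg} and average over $m$.

\emph{Random-access decoders.} Split the channel into two stages, each with correlation $\sqrt\rho$ and SNR $S'\triangleq\rho/(1-\rho)$. Let $\xi$ be the output of the first stage given $M=m$. Applying Lemma~\ref{lem:rep} to the second stage gives \eqref{eq:log} with $S'$ in place of $S$, where $\kappa_i$ now conditions on all other coordinates of $\xi$.

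On the record, $\xi$ has density $u(\xi)=\P(B_\xi)/\gamma(A)$ with respect to $\gamma$, where
\begin{equation}
B_\xi\triangleq\{\sqrt\rho\,\xi+\sqrt{1-\rho}\,Z\in A\}
\end{equation}
and $Z$ is standard normal in $\mathbb R^N$. Differentiating the Gaussian kernel gives $\nabla\ln u(\xi)=\sqrt{S'}\,\E[Z\mid B_\xi]$. The law of $Z$ given $B_\xi$ has relative entropy $\lambda_m-\ln u(\xi)$ from $\gamma$, so
\begin{equation}
|\nabla\ln u(\xi)|^2\le2S'\big(\lambda_m-\ln u(\xi)\big).
\end{equation}
Apply the logarithmic Sobolev inequality to each $\nu_i$. Since $\E\ln u(\xi)\ge0$,
\begin{equation}
\sum_i\kappa_i\le\tfrac12\E|\nabla\ln u(\xi)|^2\le S'\lambda_m .
\end{equation}
This proves \eqref{eq:main} with $G=S'^2=\frac{1+\rho}{1-\rho}S$.

Finally, let $\beta\le\PMD$ be the MD probability averaged over $d$. Data processing and convexity give
\begin{equation}\label{eq:binary}
\KL\big(\mathrm{Ber}(\PFA)\,\|\,\mathrm{Ber}(1-\beta)\big)\le G\,\frac{kq}D\ln2 .
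\end{equation}
The left side is at least $(1-\PFA)\ln(1/\beta)-h_2(\PFA)\ln2$, which yields \eqref{eq:roc}.
\end{IEEEproof}

At high SNR, a quantizer has boundaries that the noise crosses with probability of order $1/\sqrt S$. This improves the one-sample inequality. We use the rotation argument of~\cite{KKO}.

\begin{lemma}\label{lem:quant}
Let $n\triangleq\lceil\pi/(2\arccos\rho^2)\rceil$, so that $n\le3\sqrt{1+S}$. For $w:\mathbb R\to[0,1]$ with at most $L\ge2$ values, \eqref{eq:one} holds with $\Psi(v)=v^2$, $G=4(L-1)n$ and $s=0$.
\end{lemma}

\begin{IEEEproof}
The bound on $n$ follows from $\arccos\rho^2\ge\sqrt2\,\bar\rho$. For a set $B\subset\mathbb R$, let $e_B(\theta)$ be the probability that $B$ contains exactly one of two standard normal variables with correlation $\cos\theta$. By the Hermite expansion, $e_B$ is nondecreasing on $[0,\pi/2]$. Rotate one normal variable into an independent one in $n$ equal steps. A union bound gives
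\begin{equation}\label{eq:rot}
2\Var(1_B)=e_B(\tfrac\pi2)\le n\,e_B(\tfrac{\pi}{2n})\le n\,e_B(\arccos\rho^2),
\end{equation}
where variances are taken under $\gamma$.

Write $w=c_0+\sum_{l=1}^{L-1}c_l1_{B_l}$ with $c_l\ge0$ and nested sets $B_l$. Put $v\triangleq U_\rho w$, and let $Y,Y'$ be standard normal with correlation $\rho^2$. The differences $1_{B_l}(Y)-1_{B_l}(Y')$ never have opposite signs. Hence, by \eqref{eq:rot} and the Cauchy--Schwarz inequality,
\begin{align}
\int(w^2-v^2)\,d\gamma&=\tfrac12\E\big(w(Y)-w(Y')\big)^2\nonumber\\
&\ge\frac1n\sum_{l=1}^{L-1}c_l^2\Var(1_{B_l})\ge\frac{4\Var(w)}{G}.\label{eq:loss}
\end{align}
On the other hand, \eqref{eq:dv} with $f=v^2/G$ and the bound $e^t\le1+t+t^2$ for $t\le1$ give
\begin{equation}
\int v^2d\nu\le\int v^2d\gamma+G\,\KL(\nu\|\gamma)+\frac{\Var(v^2)}G .
\end{equation}
Since $\Var(v^2)\le4\Var(v)\le4\Var(w)$, the last term is at most the left side of \eqref{eq:loss}.
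\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:all}]
Let $\PFA,\PMD\le1/4$ and let the decoder be one-pass. By \eqref{eq:binary},
\begin{equation}\label{eq:lbS}
Skq/D\ge\tfrac12\log_23 .
\end{equation}
Next let $F$ indicate the decision $\cH_1$, and let $\Psi(v)$ be $v$ or $v^2$. Apply Lemma~\ref{lem:rep} and \eqref{eq:avg} as before. By Jensen's inequality, any constants $G,s$ that are valid in \eqref{eq:one} satisfy
\begin{equation}\label{eq:psi}
\Psi(\tfrac34)\le\tfrac14+G\,\frac{kq}D\ln2+qs .
\end{equation}
For $\Psi(v)=v$ on $[0,1]$, \eqref{eq:dv} and Hoeffding's lemma give \eqref{eq:one} for every $G>0$, with $s=1/(8G)$. Taking $G=q/2$ yields $kq^2/D\ge1/(2\ln2)$. With \eqref{eq:lbS}, this proves the unquantized one-pass bound.

For an $L$-level decoder, Lemma~\ref{lem:quant} and \eqref{eq:psi} yield $L\sqrt{1+S}\,kq/D\ge1/30$. The three bounds together give the left side of \eqref{eq:all}.

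Finally, suppose that the decoder reads a fixed set $T$ given $M=m$. Take $\kappa_i$ as in the one-pass case. By data processing, the chain rule and convexity, the conditional relative entropy of $P_{1,d}$ from $P_0$ is at most $\sum_{i\in T-d}\kappa_i$. By \eqref{eq:avg}, its average over $d$ and $m$ is at most $(kq/D)\ln2$. Hence $kq/D\ge\frac12\log_23$.
\end{IEEEproof}

\subsection{Performance Analysis of the Proposed Schemes}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Both converses follow from \eqref{eq:roc}, because $\alpha\to0$ and $Skq/D$ is bounded away from zero. For achievability, fix $\eta\in(0,1)$; implied constants may depend on $\eta$. Define the target exponent and the drift $b>0$ by
\begin{equation}
\mathcal E\triangleq\frac{\ln2}{(1+\eta)^4}\cdot\frac{Skq}D,\qquad 2b(b+1)=\eta\bar\rho^2\mathcal E .
\end{equation}
Use Scheme~A with
\begin{align}
\tau&=(b+1)/\eta,& \bar n&=(1+\eta)\tau/b,\\
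W&=\lceil(1+\eta)\bar nD/q\rceil,& n_0&=\lfloor\eta W\rfloor .
\end{align}
The assumptions keep $b$ bounded away from zero, so $\bar n$ is bounded. Also $W\to\infty$, $2b\tau/\bar\rho^2=\mathcal E$, and
\begin{equation}\label{eq:bW}
b^2W=(1+o(1))\frac{\rho^2k\ln2}{2(1+\eta)^2}.
\end{equation}

\emph{False-alarm probability.} Under $\cH_0$ the tests are independent, with $\mathcal N(b,1)$ increments. Let $T$ be the time at which an untruncated test is abandoned. The mean excess of a normal variable over a level decreases with the level. The mean overshoot of $\tau$ is therefore at most $\E[b+Z\mid b+Z\ge0]\le b+1$, and Wald's identity gives $\E T\le\bar n$. For $n\ge2\tau/b$,
\begin{equation}\label{eq:tail}
\P(T>n)\le Q\big((bn-\tau)/\sqrt n\big)\le e^{-b^2n/8},
\end{equation}
so $\E T^2$ is bounded.

There are at most $D/W+2=O(q)$ tests. Their total length has mean at most $q/(1+\eta)+2\bar n$ and variance $O(q)$. It thus exceeds $q$ with probability $O(1/q)$. By \eqref{eq:regime} and \eqref{eq:bW}, $b^2n_0/\ln q\to\infty$. Hence \eqref{eq:tail} shows that some test survives $n_0$ samples with probability $o(1/q)$. It follows that $\PFA=O(1/q)$, which is eventually below $\alpha$.

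\emph{Misdetection probability.} Put $a\triangleq2b/\rho$. Then
\begin{equation}
a^2=\frac{b}{b+1}\cdot\frac{2\eta\ln2}{(1+\eta)^4}\cdot\frac{kq}D\to\infty ,
\end{equation}
and by \eqref{eq:bW},
\begin{equation}
r\ln\frac1{Q(a)}=(1+o(1))\frac{ra^2}2=(1+o(1))\frac{k\ln2}{1+\eta}.
\end{equation}
The selected run contains a sample below $a$ only if all $2^k$ runs do. This has probability at most
\begin{equation}\label{eq:fail}
\exp\big(-2^kQ(a)^r\big).
\end{equation}
Here that is $\exp(-2^{\Omega(k)})=o(e^{-\mathcal E})$, since $\mathcal E=o(k)$.

Now condition on a record whose selected run is everywhere at least $a$. A misdetection requires the aligned test to be abandoned. Its increments are at most $-(b+\bar\rho z_i)$, where $z_1,z_2,\dots$ are its noise samples. The process
\begin{equation}
\exp\Big(-\frac{2b}{\bar\rho^2}\sum_{i\le n}(b+\bar\rho z_i)\Big)
\end{equation}
is a nonnegative martingale with mean one, and abandonment forces it to reach $e^{2b\tau/\bar\rho^2}=e^{\mathcal E}$. By the maximal inequality, $\PMD\le(1+o(1))e^{-\mathcal E}$ for every delay. Letting $\eta\to0$ completes the proof.
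\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
The lower bound is \eqref{eq:binary}, since $G=O(S)$ for bounded $S$. Suppose that $Sk^*q/D\to\infty$ along a subsequence. Then $k=k^*-1$ and $\alpha=q^{-1/2}$ satisfy the assumptions of Theorem~\ref{thm:exact}. Both error probabilities vanish with this $k$, which contradicts the minimality of $k^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:all}]
Let $\ell=\lceil C_0\ln D\rceil$, where $C_0$ is a large absolute constant. We may assume $4\ell\le q\le D$. Call a probability \emph{negligible} if it is at most $D^{O(1)}e^{-\Omega(\ell)}$. We choose $C_0$ so that the negligible terms below total less than $0.01$. Both decoders used here see only signs.

\emph{Case 1: $g\le200\ell^2$.} Set $W=\lceil2\ell D/q\rceil$, $r=W+\ell$ and $a=2/\rho$. Use the encoder \eqref{eq:enc} with $k=\lceil r\log_2(1/Q(a))\rceil+2$. The decoder reads $\ell$ consecutive signs from each position $jr+tW$, $0\le t\le\lceil D/W\rceil$, which takes at most $q$ reads. It declares $\cH_1$ if at least $3/4$ of the signs in some block are positive.

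By Hoeffding's inequality, $\PFA$ is negligible. By \eqref{eq:fail}, the selected run is at least $a$ except with probability $e^{-4}$. Given such a record, the aligned signs under $\cH_1$ are independent, and each is positive with probability at least $1-Q(2)>0.97$. So $\PMD<1/4$.

Here $k=O(D\ell/(q\rho^2))$. If $S\le1$ then $\rho^2\ge g/2$, and otherwise $\rho^2\ge1/2\ge g/(400\ell^2)$. Thus $k=O(D\ell^3/(qg))$.

\emph{Case 2: $g>200\ell^2$.} Use Scheme~B with
\begin{equation}
\begin{gathered}
W=\lceil100\ell D/q\rceil,\qquad K=\lfloor g/(200\ell)\rfloor,\\
\Lambda=\lceil(W/K)\ln(20W)\rceil .
\end{gathered}
\end{equation}
Then $K\ge\ell$, $KW\le D$ and $k=O(\ell+D\ell^4/(qg))$.

Words at two different positions agree with probability $2^{-\ell}$, even if they overlap. So, for each signal, the words at positions in $[0,4D)$ are distinct except with negligible probability. Conditionally on this event, the jumps from these positions are iid uniform on $\{1,\dots,W\}$.

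\emph{False-alarm probability.} Under $\cH_0$, the list is independent of $y$ and has at most $W$ distinct words. A match therefore has negligible probability. With iid jumps, Wald's identity bounds the expected number of words read by $2(4D+W)/W\le q/(10\ell)$. By Markov's inequality, the budget is exceeded with probability at most $1/10$. Hence $\PFA<1/4$.

\emph{Misdetection probability.} We first show that the encoder's walks coalesce. Condition on distinct words, and expose the $W$ walks one at a time, stopping each when it meets a position already visited. Call a walk \emph{new} if this never happens, up to and including its exit. New walks are disjoint, and their number equals the number of distinct exits.

Suppose that $\Lambda$ new walks have been found, and that the current walk is at an unvisited position $n<(K+1)W$. Each new walk has a point in $(n,n+W]$, so the next jump meets one of them with probability at least $\Lambda/W$. Every walk needs at least $K$ jumps to exit. Hence there are more than $\Lambda$ exits with probability at most $We^{-\Lambda K/W}\le1/20$. By Hoeffding's inequality, some walk needs more than $8K$ jumps with probability at most $We^{-K}$, which is negligible.

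Now drop the conditioning, and index the decoder's samples by $n-d$. Its signs are then those of $x$ with iid flips. The flips are independent of the signs of $x$ and have probability
\begin{equation}
\epsilon=\frac{\arccos\rho}{\pi}\le\frac1{\pi\sqrt S}.
\end{equation}
We may ignore the read budget, since exceeding it yields $\cH_1$. The decoder's walk starts at $-d\le0$ and makes jumps of at most $W$, so it enters $[0,W)$. The entry point is determined by $\chi$, the signs of $x$, and the flips at positions below $\ell$. The same is then true of the encoder's walk from that point.

Consider the positions in $[0,\ell)$, together with those in the first $8K+1$ words of that walk. The probability that one of them is flipped is at most
\begin{equation}
(8K+2)\ell\epsilon\le\frac{10K\ell}{\pi\sqrt S}<0.02 .
\end{equation}
If none of these failures occurs, the decoder follows the encoder's walk to its exit and reads a word in the list. Hence $\PMD<1/4$.
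\end{IEEEproof}

\section{Concluding Remarks}
At bounded SNR, bits sent and samples read substitute for each other through their product. In the regime of Theorem~\ref{thm:exact}, the optimal one-pass MD exponent is $Skq/D$, and an extremum encoder attains it. At high SNR, one-pass decoders of fixed resolution gain a factor $\min\{\sqrt S,q\}$ over nonadaptive sampling, up to logarithms, and no more.

Two questions remain open. For unquantized one-pass decoders, our bounds place the high-SNR gain only between $\min\{\sqrt S,q\}$ and $\min\{S,q\}$, up to logarithms. For random-access decoders, we do not know whether the factor $(1+\rho)/(1-\rho)$ in Theorem~\ref{thm:conv} is needed. Removing it would extend \eqref{eq:exact} to these decoders at every fixed SNR.

\end{document}
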